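# Semi-parametric Compounding Models for Count Time Series: A Root-$n$ Threshold and Sharp Rates for Negative-Binomial Counting Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compounding multiplicative error models for counts (CMEMs) combine an INGARCH recursion with an integer-valued innovation. It has been asked whether the innovation distribution $(p_k)$ can be left unspecified and estimated as in semi-parametric INAR models. We study this question for mean-stable linear models of order $(1,1)$ with a known mixed-Poisson counting series of finite variance, and for innovations having a stretched-exponential moment.

Every $p_k$ is estimable at rate $n^{-1/2}$ if the generating function of the counting series takes a non-positive real value in the unit disc. Under regularity conditions, this fails if such values are avoided with a margin. For negative-binomial counting series of size $r$, all $p_k$ are root-$n$ estimable if and only if $r>2$. For $r<2$ and $k\ge1$, the optimal rate is $n^{-1/2}(\log n)^{(2-r)\{k+(\kappa-r)/(2r)\}}$, where $\kappa$ is the tail index of the conditional mean. The whole distribution is root-$n$ estimable in $\ell^1$ for Poisson counting series if $\kappa$ is bounded, but at no polynomial rate for negative-binomial ones. The lower bounds hold at a dense set of innovation distributions. For both families, a sieve maximum likelihood estimator attains the stated upper bounds up to logarithmic factors.

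**Key words:** count time series; INGARCH models; minimax rates; multiplicative error model; semi-parametric estimation.

## 1 Introduction

The multiplicative error models of Engle (2002) express a positive observation as its conditional mean times an innovation with mean one. Weiß and Zhu (2024) carried this construction over to counts by using integer-valued multiplicative operators. Their *compounding CMEM* of order $(1,1)$ is

$$X_t=\sum_{j=1}^{\epsilon_t}Z_{tj},\qquad M_{t+1}=a_0+aX_t+bM_t. \tag{1.1}$$

The innovations $\epsilon_t$ are i.i.d. counts with mean one and probabilities $p_k=P(\epsilon_t=k)$. They are independent of the *counting series* $(Z_{tj})_j$, which is i.i.d. with mean $M_t$ given the past. The integer-valued GARCH (INGARCH) model of Ferland et al. (2006) arises for $\epsilon_t\equiv1$ and a Poisson counting series.

Weiß and Zhu estimated $\theta=(a_0,a,b)$ and the innovation variance by quasi-likelihood and weighted least squares; see also Aknouche and Francq (2023). These methods do not yield a forecast distribution. They therefore asked whether $p=(p_k)$ can be estimated by semi-parametric maximum likelihood (ML). The benchmark is the theory of Drost et al. (2009) for integer-valued autoregressive (INAR) models, where the whole innovation distribution is estimated efficiently at rate $n^{-1/2}$; see also Liu et al. (2021).

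**1.1 Example.** We consider counting series of the form $\mathrm{Poi}(M_t\Lambda)$, where $\Lambda\ge0$ has mean one and Laplace transform $\varphi(s)=E[e^{-s\Lambda}]$.

(i) The *Poisson* counting series has $\Lambda\equiv1$ and $\varphi(s)=e^{-s}$.

(ii) The *negative-binomial* (NB) counting series of size $r>0$ has a gamma-distributed $\Lambda$ and $\varphi(s)=(1+s/r)^{-r}$. The case $r=1$ is the geometric counting series.

Weiß and Zhu's two compounding operators are the Poisson and the geometric one. Their moment-based methods treat both alike, up to a shift of the estimated innovation variance by one. In this article, we show that the two behave quite differently once $p$ is to be estimated. What matters is whether the values of $\varphi$ on the right half-plane reach or surround the origin.

Table 1 gives the resulting rates. They are derived for a known operator, positive parameters with $a+b<1$, a pre-sample of zeros, and innovations with $E[\exp\sqrt{\epsilon_t}]$ bounded. The upper bounds are uniform and do not require $\theta$ to be known. The lower bounds hold even for known $\theta$, at a dense set of distributions $p$ whose probabilities decay subexponentially. The tail index $\kappa$ is defined in (2.6).

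**Table 1.** Rates for the innovation distribution.

| Counting series | Single $p_k$, $k\ge1$ | Whole $p$ in $\ell^1$ |
|---|---|---|
| Poisson | $n^{-1/2}$ | $n^{-1/2}$ if $\kappa$ is bounded |
| NB, $r>2$ | $n^{-1/2}$ | no polynomial rate |
| NB, $r=2$ | at most $n^{-1/2}(\log\log n)^{C_k}$; not $n^{-1/2}$ for large $k$ | no polynomial rate |
| NB, $r<2$ | $n^{-1/2}(\log n)^{(2-r)\{k+(\kappa-r)/(2r)\}}$ | no polynomial rate |

So the rate statement of the INAR theory extends to the Poisson operator. For the geometric operator, no estimator can achieve it.

Our problem reverses that of decompounding, where the law of the number of summands is known and the law of the summands is sought (Buchmann and Grübel, 2003; Bøgsted and Pitts, 2010; Belomestny et al., 2024). It also differs from estimating a continuous mixing density, where rates are typically logarithmic (Roueff and Rydén, 2005).

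The closest earlier work concerns lossy population recovery, which amounts to i.i.d. data with a Bernoulli counting series. Building on Moitra and Saks (2013), Polyanskiy et al. (2017) found a transition at success probability $1/2$ and determined the rate below it up to logarithms; see also Polyanskiy and Wu (2019). From these papers we take the idea of treating estimation as analytic continuation of a generating function, and of building lower bounds from analytic functions. For NB counting series with $r\le2$, however, the origin lies on the boundary of the observable region. The exponent of $n$ is then still $-1/2$, and the logarithmic factor is the whole question. It results from the shape of this region together with the heavy tail that the feedback in (1.1) creates.

Section 2 specifies the model and provides the time series tools. Section 3 develops the criterion for root-$n$ estimation, and Section 4 derives the rates for Poisson and NB counting series. Section 5 treats ML estimation. Section 6 concludes.

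## 2 Semi-parametric Compounding CMEMs

Throughout, the distribution of $\Lambda$ is known, with $E[\Lambda]=1$ and $E[\Lambda^2]<\infty$. Let $S_t$ be a sum of $\epsilon_t$ independent copies of $\Lambda$. Then (1.1) can be realized as

$$X_t=\Pi_t(M_tS_t), \tag{2.1}$$

where the $\Pi_t$ are independent unit-rate Poisson processes, independent of the i.i.d. sequence $(S_t)$. We start at $M_1=a_0/(1-b)$, which corresponds to a pre-sample of zeros. We write $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, and $P_{\theta,p}$ for the law of $(X_1,\ldots,X_n)$.

Let $G$ be the probability generating function (pgf) of $p$. Given $\mathcal F_{t-1}$ with $M_t=m$, the count $X_t$ has probabilities $q_{m,p}(x)$ satisfying

$$\sum_x q_{m,p}(x)u^x=G(f_m(u)),\qquad f_m(u)=\varphi(m(1-u)). \tag{2.2}$$

Here $f_m$ is the pgf of the counting series.

The parameter $\theta$ ranges over a compact subset $\Theta$ of $\{a_0,a,b>0,\ a+b<1\}$. For a fixed $B>e$, the distribution $p$ ranges over

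$$\mathcal P=\Big\{p:\ \sum_l lp_l=1,\ \sum_l e^{\sqrt l}p_l\le B\Big\}.$$

All $O_P$-statements, and all statements holding with probability tending to one, are uniform on $\Theta\times\mathcal P$ or on the indicated subset. The positive constants $c,C$ may change from line to line. In lower bounds, they may depend on $(\theta,p)$. We write KL for the Kullback–Leibler divergence and $h^2(q,q')=1-\sum_x\sqrt{q(x)q'(x)}$.

Three facts follow from (2.1).

- **(F1)** For $m\le m'$, binomial thinning with probability $m/m'$ turns $q_{m',p}$ into $q_{m,p}$.
- **(F2)** If $p$ has mean one, then $h^2(q_{m',p},q_{m,p})\le \mathrm{KL}(q_{m',p}\|q_{m,p})\le(m'-m)^2/m$. To see this, condition on $S_t$.
- **(F3)** For fixed $x$, we have $P(X_t\ge x\mid\mathcal F_{t-1})\ge c$. Moreover, $q_{m,p}(x)\ge c$ for $m$ in a compact subset of $(0,\infty)$. Indeed, $E[S_t]=1$ and $E[S_t^2]\le C$ imply $P(1/2\le S_t\le C)\ge c$.

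### 2.1 The Regression Parameters

For a generic $\theta'=(a_0',a',b')$, the recursion gives

$$M_t(\theta')=\frac{a_0'}{1-b'}+a'\sum_{j=0}^{t-2}b'^{\,j}X_{t-1-j}.$$

Fix $\beta\in(\max_\Theta b,1)$ and put

$$W_t=1+\sum_{j=0}^{t-2}\beta^jX_{t-1-j},\qquad d_t(\theta')=M_t(\theta')-M_t.$$

Since $E[X_t]\le a_0/(1-a-b)$, we have $E[W_t]\le C$. Also,

$$|a'b'^{\,j}-ab^j|\le C|\theta'-\theta|(1+j)\max(b,b')^j. \tag{2.3}$$

Hence $M_t(\theta')\le CW_t$ and $|d_t(\theta')|\le C|\theta'-\theta|W_t$. If $|\theta'-\theta|\le c$, then $\max(b,b')^2/\min(b,b')\le\beta-c$, and the Cauchy–Schwarz inequality yields

$$d_t(\theta')^2\le C|\theta'-\theta|^2\,W_t\min\{M_t,M_t(\theta')\}. \tag{2.4}$$

The following estimator uses self-weighting, as in Ling (2007).

**2.1 Lemma.** *It holds that*

$$\sup_{\theta'\ne\theta}\ \frac{n|\theta'-\theta|^2}{\sum_{t\le n}W_t^{-2}d_t(\theta')^2}=O_P(1). \tag{2.5}$$

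*Any minimizer $\check\theta$ of $\sum_tW_t^{-2}(X_t-M_t(\theta'))^2$ over $\Theta$ satisfies $\check\theta-\theta=O_P(n^{-1/2})$.*

**Proof.** With $v_t=(1,X_t,M_t)^\top$, we have $d_{t+1}-b'd_t=(\theta'-\theta)^\top v_t$. Let $I_t$ be the indicator of $\{W_{t-1}\le K,\ X_{t-1}\le1,\ X_t\le1\}$. On this event, $W_t,W_{t+1}\le K+2$. So the denominator in (2.5) is at least

$$c_K\,(\theta'-\theta)^\top\Big(\sum_{t=2}^{n-1}I_tv_tv_t^\top\Big)(\theta'-\theta).$$

Condition on $\mathcal F_{t-2}$ with $W_{t-1}\le K$. By (F3), each of the values $(0,0)$, $(0,1)$, $(1,0)$ of $(X_{t-1},X_t)$ has probability at least $c_K$. They produce the vectors $(1,0,y)$, $(1,1,y)$, $(1,0,y+a)$, where $y=a_0+bM_{t-1}$ is bounded. The determinant of these vectors is $\pm a$. Therefore, the smallest eigenvalue of $E[I_tv_tv_t^\top\mid\mathcal F_{t-2}]$ is at least $c_K1\{W_{t-1}\le K\}$.

The conditionally centred matrices are bounded and uncorrelated at lags $\ge2$, so their sum is $O_P(\sqrt n)$. By Markov's inequality, $W_{t-1}\le K$ holds for at least half of all $t$ with probability at least $1-C/K$. This proves (2.5).

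For the second claim, the definition of $\check\theta$ gives

$$\sum_tW_t^{-2}d_t(\check\theta)^2\le2\sum_tW_t^{-2}(X_t-M_t)\,d_t(\check\theta).$$

The conditional variance of $X_t$ is at most $CW_t^2$, and $X_{t-1-j}\le\beta^{-j}W_t$. Thus the martingale $\sum_tW_t^{-2}(X_t-M_t)X_{t-1-j}$ has $L^1$-norm at most $C\sqrt n\beta^{-j}$. The same holds with $1$ in place of $X_{t-1-j}$. By (2.3), the right-hand side above is $|\check\theta-\theta|\,O_P(\sqrt n)$. Now apply (2.5). ∎

Let $\bar\theta$ be the point nearest to $\check\theta$ in a maximal $n^{-1/2}$-separated subset of $\Theta$. The next lemma is Le Cam's discretization device; compare Kreiss (1987). It allows us to treat $\theta$ as known when constructing estimators of $p$.

**2.2 Lemma.** *Let $T_n(\theta')$ be possibly randomized statistics such that $T_n(\theta)$ estimates a function of $p$ with error $O_P(\rho_n(\theta,p))$. Suppose that $\rho_n(\theta',p)/\rho_n(\theta,p)\to1$ uniformly for $|\theta'-\theta|=O(n^{-1/2})$. Then $T_n(\bar\theta)$ has error $O_P(\rho_n(\theta,p))$.*

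**Proof.** With probability arbitrarily close to one, $\bar\theta$ is among a bounded number of net points $\theta'$ with $|\theta'-\theta|\le Cn^{-1/2}$. For each of them, (F2) and (2.4) give $\mathrm{KL}(P_{\theta,p}\|P_{\theta',p})\le C$. Any event $A$ therefore satisfies

$$P_{\theta,p}(A)\le\frac{C+\log2}{\log(1/P_{\theta',p}(A))}.$$

Apply this to the event that the error of $T_n(\theta')$ exceeds $K\rho_n$, and let $K\to\infty$. ∎

On a subset of the parameter space, the same proof works if the hypothesis also holds at the nearby points $(\theta',p)$.

### 2.2 Large Conditional Means

Let $N(m)$ be the number of $t\le n$ with $M_t\ge m$. If $\Lambda$ has moments of all orders, put $A_t=b+aS_t$ and define the *tail index* $\kappa=\kappa(\theta,p)>1$ by

$$E[A_t^\kappa]=1. \tag{2.6}$$

We set $\kappa=\infty$ if $A_t\le1$ almost surely. For NB counting series, $P(A_t>2)\ge c$, so $\kappa$ is bounded on $\Theta\times\mathcal P$.

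Power tails of this kind are known for branching processes in random environment (Basrak and Kevei, 2022). We need the following version.

**2.3 Lemma.** *(a) For fixed $m$, $N(m)\ge cn$ with probability tending to one.*

*Now let $\Lambda$ have moments of all orders, and restrict the parameters to $\{\kappa\le\bar\kappa\}$ for some $\bar\kappa<\infty$.*

*(b) For fixed $K$, with probability tending to one, $N(m)\ge cnm^{-\kappa}$ for all $1\le m\le(\log n)^K$.*

*(c) As $\delta\to0$, $\kappa$ changes by $O(\delta)$ if $\theta$ changes by $\delta$, or if the $p_l$ are multiplied by factors in $[1-\delta,1+\delta]$.*

*(d) If $\Lambda$ has a density and $(\theta,p)$ is fixed, then $\sup_tP(M_t>u)\le Cu^{-\kappa}$.*

**Proof.** Part (a) follows from $M_{t+1}\ge aX_t$, (F3) and Chebyshev's inequality for martingales.

For (c), note that $s\mapsto\log E[A_t^s]$ is convex, at most $-c$ at $s=1$, and zero at $\kappa$. The perturbations change it by $O(\delta)$ on $[1,\bar\kappa+1]$, which proves the claim. Convexity also gives $E[A_t^\kappa\log A_t]\ge c$.

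For (b) and (d), let $\mathcal S=\sigma(S_1,S_2,\ldots)$ and $P_j=A_j\cdots A_{t-1}$, with $P_t=1$. Then

$$\bar M_t:=E[M_t\mid\mathcal S]=M_1P_1+a_0\sum_{j=2}^tP_j.$$

Put $\lambda_t=a_0\log2/(2a\bar M_t)$ and, for $j<t$, $\lambda_j=b\lambda_{j+1}+S_j(e^{a\lambda_{j+1}}-1)$. Successive conditioning in (2.1) gives

$$E[e^{\lambda_tM_t}\mid\mathcal S]=\exp\Big(\lambda_1M_1+a_0\sum_{j=2}^t\lambda_j\Big).$$

Since $\lambda_j\le A_j\lambda_{j+1}e^{a\lambda_{j+1}}$, we have $\lambda_j\le\lambda_tP_j\exp(a\sum_{i>j}\lambda_i)$. If $\lambda_i\le2\lambda_tP_i$ for all $i>j$, then $a\sum_{i>j}\lambda_i\le\log2$. By backward induction, $\lambda_j\le2\lambda_tP_j$ for all $j$. Consequently,

$$E[\exp(cM_t/\bar M_t)\mid\mathcal S]\le C. \tag{2.7}$$

The variable $\bar M_t$ is stochastically smaller than $M_1\sum_{i\ge0}A_1\cdots A_i$. If $\Lambda$ has a density, then $\log A_1$ is non-arithmetic. The theorem of Kesten (1973) and Goldie (1991, Theorem 4.1) then bounds the tail of this series by $Cu^{-\kappa}$. By (2.7),

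$$P(M_t>u)\le E\big[\min\{1,C(\bar M_t/u)^{\kappa+1}\}\big]\le Cu^{-\kappa},$$

which is (d).

For (b), (2.7) and the Paley–Zygmund inequality give $P(M_t\ge\bar M_t/2\mid\mathcal S)\ge c$. Furthermore, $\bar M_t\ge a_0\max_jP_j$.

Consider the random walk with increments $\xi=\log A_1$, and tilt their law by the density $A_1^\kappa$. Under the tilted law $\tilde P$, the increments have mean at least $c$ and bounded second moment. By Lorden (1970), the mean overshoot over any level $x\ge0$ is at most $\tilde E[(\xi^+)^2]/\tilde E[\xi]\le C$. By Wald's identity, the mean passage time is at most $C(1+x)$. So with $\tilde P$-probability at least $1/2$, the walk passes $x$ within $C(1+x)$ steps and with overshoot at most $C$. Undoing the tilt, this event has probability at least $ce^{-\kappa x}$. It follows that

$$P(M_t\ge m)\ge cm^{-\kappa}\qquad\text{for } m\ge1,\ t\ge C(1+\log m).$$

In (2.1), $M_{t+1}$ is non-decreasing in $M_t$, and $M_t\ge M_1$. Restart the recursion at $M_1$ every $\lfloor\sqrt n\rfloor$ steps. This bounds $N(m)$ from below by a sum of independent variables with values in $[0,\sqrt n]$ and total mean at least $cnm^{-\kappa}$. By Chebyshev's inequality, this sum falls below half its mean with probability at most $Cm^{\bar\kappa}n^{-1/2}$. A union bound over the integers $m\le(\log n)^K+1$ completes the proof. ∎

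At each time with $M_t\ge m$, thin $X_t$ binomially with probability $m/M_t$. These times are predictable. By (F1), the successive outcomes $Y_1,Y_2,\ldots$ are therefore i.i.d. with law $q_{m,p}$. Let $\hat q_m$ be the empirical distribution of $Y_1,\ldots,Y_{N(m)}$. Sample means form a reverse martingale, so Doob's inequality gives

$$E\Big[\Big|\sum_x\psi(x)(\hat q_m-q_{m,p})(x)\Big|\,1\{N(m)\ge N_0\}\Big]\le2\sqrt{E[\psi(Y_1)^2]/N_0} \tag{2.8}$$

for any function $\psi$ and any $N_0>0$.

### 2.3 Lower Bounds

Call $p\in\mathcal P$ *thick* if $\sum_le^{\sqrt l}p_l<B$ and $\inf_lp_l\varrho^{-l}>0$ for every $\varrho\in(0,1)$. Thick distributions exist: mix the point mass at one with a little of a mean-one law having full support and tail probabilities proportional to $\exp(-l^{2/3})$. By further mixing, they are dense in $\mathcal P$.

We call $\rho_n$ a *lower bound for $p_k$ at $(\theta,p)$* if there are $p^{(n)}\in\mathcal P$ with $\sup_l|p_l^{(n)}/p_l-1|\to0$ such that, for large $n$,

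$$|p_k^{(n)}-p_k|\ge c\rho_n,\qquad \mathrm{KL}(P_{\theta,p}\|P_{\theta,p^{(n)}})\le1/8.$$

By Pinsker's inequality, every estimator then has error at least $c\rho_n/2$ with probability at least $3/8$ under one of the two laws. Lower bounds in $\ell^1$ are defined in the same way.

We take $p^{(n)}=p+\delta\Delta$, where $D(z)=\sum_l\Delta_lz^l$ has real coefficients and a double zero at $z=1$. The double zero preserves total mass and mean. Writing $[u^x]$ for the coefficient of $u^x$, define the seminorm $\chi_m$ by

$$\chi_m(D)^2=\sum_x\frac{\big([u^x]D(f_m(u))\big)^2}{q_{m,p}(x)}.$$

If $\delta|\Delta_l|\le p_l/2$ for all $l$, the chain rule for KL gives

$$\mathrm{KL}(P_{\theta,p}\|P_{\theta,p+\delta\Delta})\le2\delta^2\sum_{t\le n}E[\chi_{M_t}(D)^2]. \tag{2.9}$$

The Cauchy–Schwarz inequality shows $\chi_m(D)^2\le\sum_l\Delta_l^2/p_l$. Choosing $D(z)=(1-z)^2z^k$, we see that $n^{-1/2}$ is a lower bound for every $p_k$ at every thick $p$.

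## 3 A Criterion for Root-$n$ Estimation

By (2.2), the data inform us directly about $G$ only on the range of $\varphi$, whereas the $p_k$ are the Taylor coefficients of $G$ at zero. This leads to the condition

**(W)** $\varphi(s)\in(-\infty,0]$ for some $s$ with $\operatorname{Re}s>0$.

Equivalently, $f_m(u)\in(-\infty,0]$ for some $m>0$ and $|u|<1$.

**3.1 Theorem.** *Under (W), each $p_k$ can be estimated with error $O_P(n^{-1/2})$.*

**Proof.** We first find a path $\sigma$ in the open right half-plane such that $\varphi\circ\sigma$ is a closed curve with winding number $\nu\ne0$ about the origin.

If $\varphi$ has a zero in this half-plane, take a small circle around it. Otherwise, $\varphi(s_0)<0$ for some $s_0$, and $\log\varphi$ has a holomorphic branch that is real on the positive axis. Along the segment from $\bar s_0$ to $s_0$, this branch increases by $2i\arg\varphi(s_0)$, an odd multiple of $2\pi i$. So we take this segment.

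Choose $m$ so large that $|1-s/m|\le1$ on $\sigma$. Then

$$\psi_k(x)=\operatorname{Re}\frac1{2\pi i\nu}\int_\sigma\Big(1-\frac sm\Big)^x\frac{\varphi'(s)}{\varphi(s)^{k+1}}\,ds$$

is bounded in $x$. By (2.2) and Cauchy's formula, every distribution $p$ on $\mathbb N_0$ satisfies

$$\sum_x\psi_k(x)q_{m,p}(x)=\operatorname{Re}\frac1{2\pi i\nu}\int_{\varphi\circ\sigma}\frac{G(z)}{z^{k+1}}\,dz=p_k. \tag{3.1}$$

Estimate $p_k$ by $\sum_x\psi_k(x)\hat q_m(x)$. The claim follows from Lemma 2.3(a), (2.8) and Lemma 2.2. ∎

For the converse, we use a regularity condition that all gamma distributions satisfy.

**(R)** There are $\eta_0,\gamma,\gamma',y_1>0$ with the following properties:

- $E[e^{\eta_0\Lambda}]<\infty$;
- $\Lambda$ has a density $g$ with $g(y)\ge cy^\gamma$ on $(0,y_1)$;
- $|\varphi(s)|\le C(1+|s|)^{-\gamma'}$ for $\operatorname{Re}s\ge-\eta_0$.

**3.2 Lemma.** *Under (R), there is an integer $J$ with the following property. Let $p$ be thick and $0<\eta<\eta_0$. Then all real polynomials $F$ satisfy*

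$$\sup_m\chi_m\big((1-z)^2z^JF\big)\le C\|F\|_\eta,\qquad\|F\|_\eta:=\int_{\mathbb R}\frac{|F(\varphi(-\eta+i\tau))|}{1+\tau^2}\,d\tau,$$

*where $C$ does not depend on $F$.*

**Proof.** Let $j=\lceil\gamma\rceil$ and $J\ge(j+2)/\gamma'$. Put $D=(1-z)^2z^JF$ and

$$g_\Delta=\sum_{l\ge1}\Delta_lg^{*l},\qquad g_p=\sum_{l\ge1}p_lg^{*l}.$$

Both $[u^x]D(f_m(u))$ and $q_{m,p}(x)$ are Poisson mixtures. The first has mixing density $g_\Delta$, and the second has a mixing law whose continuous part is $g_p$. By the Cauchy–Schwarz inequality, $\chi_m(D)^2\le\int g_\Delta^2/g_p$.

The Fourier transform of $e^{\eta y}g_\Delta(y)$ is $D(\varphi(-\eta+i\tau))$. By (R), its modulus is at most $C(1+|\tau|)^{-j-2}|F(\varphi(-\eta+i\tau))|$. Hence $e^{\eta y}g_\Delta(y)$ has $j$ continuous derivatives on $\mathbb R$, all bounded by $C\|F\|_\eta$. As it vanishes for $y<0$, we obtain

$$|g_\Delta(y)|\le C\|F\|_\eta\,y^je^{-\eta y}.$$

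Next, let $\varrho=1/\varphi(-\eta)<1$. Then $\tilde g(y)=\varrho e^{\eta y}g(y)$ is a probability density with finite mean. Let $U$ be its renewal measure. Thickness gives $g_p(y)\ge ce^{-\eta y}(\tilde g*U)(y)$.

For $y<y_1$, we have $(\tilde g*U)(y)\ge cy^\gamma$. For $y\ge y_1$, we have $(\tilde g*U)(y)\ge c\,U\big((y-y_1,y-y_1/2)\big)$. The last expression is positive and lower semicontinuous in $y$, and it has a positive limit by Blackwell's renewal theorem. Therefore,

$$g_p(y)\ge c\min(y,1)^\gamma e^{-\eta y}.$$

The two bounds together give $\int g_\Delta^2/g_p\le C\|F\|_\eta^2$. ∎

**3.3 Theorem.** *Assume (R), and let $\theta\in\Theta$ and $p$ be thick.*

*(a) Suppose that, for some $\eta\in(0,\eta_0)$, $\varphi$ omits $(-\infty,0]$ on $\{\operatorname{Re}s\ge-\eta\}$. Then, for every $k\ge J$, there is a lower bound $\rho_n$ for $p_k$ at $(\theta,p)$ with $\sqrt n\rho_n\to\infty$.*

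*(b) Whether or not (W) holds, $n^{-\varepsilon}$ is a lower bound in $\ell^1$ at $(\theta,p)$ for every $\varepsilon>0$.*

**Proof.** (a) The set $\mathcal K=\varphi(-\eta+i\mathbb R)\cup\{0\}$ is compact and avoids $(-\infty,0)$. For $\lambda>0$, the function

$$F_\lambda(z)=\exp\big(-\lambda\sqrt{z+\lambda^{-4}}\big)$$

is holomorphic and bounded by one on the simply connected neighbourhood $\mathbb C\setminus(-\infty,-\lambda^{-4}]$ of $\mathcal K$. As $\lambda\to\infty$, we have $F_\lambda(0)\to1$, while $F_\lambda(z)\to0$ on $\mathcal K\setminus\{0\}$. Dominated convergence gives $\|F_\lambda\|_\eta\to0$.

By Runge's theorem and symmetry, $F_\lambda$ is a uniform limit of real polynomials on $\mathcal K$. So there are real polynomials $F$ with $F(0)=1$ and $\|F\|_\eta$ arbitrarily small. Apply Lemma 3.2 to $z^{k-J}F$. For every $i\in\mathbb N$, this yields a polynomial $D_i=(1-z)^2z^kF$ with $\Delta_k=1$ and $\sup_m\chi_m(D_i)\le1/i$.

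For $\delta=i/(4\sqrt n)$, the bound in (2.9) is at most $1/8$. It remains to let $i=i_n\to\infty$ so slowly that $\delta\max_l|\Delta_l|/p_l\to0$.

(b) As $\Lambda$ has a density, $\sup_\tau|1-\varphi(i\tau)|<2$. Since $|\varphi(-\eta+i\tau)-\varphi(i\tau)|\le\varphi(-\eta)-1$, the same holds on the line $\operatorname{Re}s=-\eta$ for small $\eta$. Thus $F=((1-z)/2)^K$ satisfies $\|F\|_\eta\le n^{-1/2}$ for some $K=O(\log n)$.

The polynomial $D=(1-z)^2z^JF$ has degree $O(\log n)$, and $\sum_l|\Delta_l|=4$. With $\delta=n^{-\varepsilon}$, thickness gives $\delta\max_l|\Delta_l|/p_l\to0$. By Lemma 3.2, the bound in (2.9) tends to zero. ∎

**3.4 Example.** The Poisson counting series satisfies (W), because $\varphi(1+i\pi)<0$. For NB counting series, $\arg\varphi(s)$ ranges over $(-r\pi/2,r\pi/2)$, both on $\{\operatorname{Re}s>0\}$ and on $\{\operatorname{Re}s>-r\}$. So Theorem 3.1 applies for $r>2$, and Theorem 3.3(a) applies for $r\le2$. Hence *all $p_k$ are root-$n$ estimable if and only if $r>2$*. Theorem 3.3(b) applies for every $r$.

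**3.5 Remark.** A Bernoulli pgf takes a non-positive value in the open unit disc exactly if its success probability exceeds $1/2$. So (W) plays the role of the threshold found by Polyanskiy et al. (2017). For the Poisson operator, however, the pgf never vanishes, and (W) holds because its values wind around the origin.

## 4 Rates for Poisson and Negative-Binomial Counting Series

From now on, let $L=\lceil9(\log n)^2\rceil$. Then $\sum_{l>L}lp_l\le CLn^{-3}$ on $\mathcal P$.

### 4.1 Poisson Counting Series

The Poisson operator violates (R), and it escapes the conclusion of Theorem 3.3(b). Here, $\kappa<\infty$ just means $P(b+a\epsilon_t>1)>0$.

**4.1 Theorem.** *For the Poisson counting series, there is an estimator $\tilde p$ with $\|\tilde p-p\|_1=O_P(n^{-1/2})$ on $\{\kappa\le\bar\kappa\}$, for every $\bar\kappa<\infty$.*

**Proof.** Choose a smooth even function $w$, supported in $[-2\pi,2\pi]$, with $\sum_{j\in\mathbb Z}w(\tau+2\pi j)=1$. Put $m_k=21(k+1)$ and $s=(k+1)^{-1}+i\tau$, and define

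$$\psi_k(x)=\frac1{2\pi}\int w(\tau)\Big(1-\frac s{m_k}\Big)^xe^{ks}\,d\tau .$$

On the support of $w$, we have $|1-s/m_k|\le1$. So $|\psi_k|\le C$ uniformly in $k$. For integers $j$, $\int w(\tau)e^{ij\tau}d\tau=2\pi1\{j=0\}$. Together with (2.2), this gives

$$\sum_x\psi_k(x)q_{m_k,p}(x)=p_k \tag{4.1}$$

for every distribution $p$.

Let $k\ge1$ and $x\le km_k/4$. The exponent $ks+x\log(1-s/m_k)$ has real part at most one. Its $\tau$-derivative $i\{k-x/(m_k-s)\}$ has modulus at least $k/2$, and each higher derivative is $O(k)$. Repeated integration by parts shows $|\psi_k(x)|\le C_Kk^{-K}$ for every $K$.

For $Y\sim q_{m_k,p}$, all moments of $Y/m_k$ are uniformly bounded. So $P(Y>km_k/4)\le C_Kk^{-K}$. Altogether, $E[\psi_k(Y)^2]\le C_K(k+1)^{-K}$.

Put $\tilde p_k=\sum_x\psi_k(x)\hat q_{m_k}(x)$ for $k\le L$, and $\tilde p_k=0$ otherwise. By (2.8), the expectation of $\|\tilde p-p\|_1$ over the event in Lemma 2.3(b) is at most

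$$Cn^{-1/2}\sum_k(k+1)^{(\bar\kappa-K)/2}+CLn^{-3}.$$

Take $K>\bar\kappa+2$, and apply Lemmas 2.2 and 2.3(c). ∎

### 4.2 Negative-Binomial Counting Series

For $0<r<2$, define

$$\rho_{n,k}=n^{-1/2}(\log n)^{(2-r)\max\{0,\ k+(\kappa-r)/(2r)\}}.$$

**4.2 Theorem.** *Consider the NB counting series of size $r$.*

*(a) If $r<2$, there are estimators of $p_k$ with error $O_P(\rho_{n,k})$. For $k\ge1$, this holds on $\Theta\times\mathcal P$. For $k=0$, it holds on every subset where $|\kappa-r|$ is bounded away from zero. The estimators do not depend on $\kappa$.*

*(b) If $r<2$, then $\rho_{n,k}$ is a lower bound for $p_k$ at $(\theta,p)$, for all $k\ge0$, all $\theta\in\Theta$ and all thick $p$.*

*(c) If $r=2$, each $p_k$ can be estimated with error $O_P(n^{-1/2}(\log\log n)^{C_k})$ for some constant $C_k$.*

We prepare the proof with two lemmas. Write

$$\alpha=2-r,\qquad y_0=\frac r{r+m},\qquad z_0=y_0^r,$$

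so that $f_m(u)=z_0(1-(1-y_0)u)^{-r}$ and $f_m(0)=z_0$.

Given $\epsilon_t=l$, the count is $\mathrm{NB}(rl,y_0)$, which increases stochastically in $l$. For $x\ge1$, it follows that

$$c\,p_1z_0(1-y_0)^xx^{r-1}\le q_{m,p}(x)\le z_0\sum_{i\le x}\binom{r+i-1}{i}\le Cz_0x^r. \tag{4.2}$$

We use the seminorm $\|q\|_*=\sum_{x\ge1}x^{-3}|q(x)|$. We put $m_n=(\log n)^{\alpha/r}$ if $r<2$, and $m_n=(\log\log n)^3$ if $r=2$.

**4.3 Lemma.** *Let $r\le2$ and $m=m_n$, with $n$ large. Let $p,\tilde p$ be any distributions on $\mathbb N_0$, and let $D=\tilde G-G$ be the difference of their pgfs. If $\|q_{m,\tilde p}-q_{m,p}\|_*\le\delta$ with $1/n\le\delta\le1$, then*

$$|D(0)-D(z_0)|\le C\delta,\qquad|\tilde p_k-p_k|\le C_k\,m^{rk}\delta\quad(k\ge1).$$

**Proof.** Let $F=D-D(z_0)$, so that $|F|\le4$ on the unit disc. Let $\Gamma$ be the image of the disc $\{|u-1/2|\le1/2\}$ under $f_m$. Then $\Gamma$ consists of all $\zeta^r$ with $\zeta$ in the disc with diameter $[y_0,1]$. Its point closest to the origin is $z_0$. Put $R=2^{-r}$.

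*Step 1: a bound on $\Gamma$.* Let $z=f_m(u)\in\Gamma$ with $|z|\le R$. Write $z=v^{-r}$ with $v=1+m(1-u)/r$. Then $|v|\ge2$, so $|1-u|\ge r|v|/(2m)$. On the chosen disc, $1-|u|^2\ge|1-u|^2$. Therefore,

$$|F(z)|\le\delta\max_{x\ge1}x^3|u|^x\le C\delta(1-|u|)^{-3}\le C\delta\,(|z|/z_0)^{6/r}. \tag{4.3}$$

*Step 2: the gap left by $\Gamma$.* For $z_0\le t\le1$, let $\vartheta(t)$ be the angular measure of $\{|z|=t\}\setminus\Gamma$. For $y\in[y_0,1]$, the circle $|\zeta|=y$ meets the disc with diameter $[y_0,1]$ in an arc of half-angle $\arccos x$, where

$$x=\frac{y^2+y_0}{(1+y_0)y}\le y+\frac{y_0}y.$$

Since $\arccos x\ge\frac\pi2(1-x)$, we get

$$\vartheta(y^r)\le\pi\{\alpha+r(y+y_0/y)\}. \tag{4.4}$$

*Step 3: continuation to the origin.* Start a planar Brownian motion at a point $z$ with $|z|\le z_0/2$. Let $\xi$ be the point where it first meets $\Gamma\cup\{|z|=R\}$. Every circle of radius $t\in[z_0,1]$ meets $\Gamma$. So the harmonic-measure estimate of Tsuji (1959, Theorem III.67) states that

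$$P(|\xi|\ge\rho)\le3\sqrt2\exp\Big(-\pi\int_{z_0}^{\rho/2}\frac{dt}{t\,\vartheta(t)}\Big),\qquad2z_0<\rho\le R.$$

The trivial bound $\vartheta\le2\pi$ gives $P(|\xi|\ge\rho)\le C(z_0/\rho)^{1/2}$. Hence $E[\log(|\xi|/z_0)]\le C$.

For $\rho=R$, substitute $t=y^r$ and use (4.4). The quantity subtracted in the exponent is at least

$$\int_{y_0}^{c}\frac{r\,dy}{y\{\alpha+r(y+y_0/y)\}}.$$

If $\alpha>0$, this is at least $(r/\alpha)\log(1/y_0)-C$, because $\int_{y_0}^1(y+y_0/y)\,dy/y\le2$. If $\alpha=0$, it equals $\int_{y_0}^cdy/(y^2+y_0)\ge c\sqrt m$. In both cases, the choice of $m_n$ gives $P(|\xi|=R)\le C/\log n$.

As $\log|F|$ is subharmonic, (4.3) now yields

$$\log|F(z)|\le E[\log|F(\xi)|]\le C+\Big(1-\frac C{\log n}\Big)\log\delta\le C+\log\delta.$$

Thus $|F|\le C\delta$ on $\{|z|\le z_0/2\}$. Cauchy's estimates complete the proof. ∎

The second lemma bounds the information in a perturbation that is concentrated near the origin. Let $\Sigma=\{z:|\arg z|\le r\pi/2\}$.

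**4.4 Lemma.** *Let $r<2$ and $p_0,p_1>0$. Let $H$ be a real entire function with $|H(z)|+|zH'(z)|\le C(1+|z|)^{-K}$ on $\Sigma$, where $rK\ge1$. Then, for all $\lambda\ge1$ and $m>0$,*

$$\chi_m\big(H(\lambda\,\cdot)\big)^2\le C\lambda\min\{1,(\lambda z_0)^{-2K}\}.$$

**Proof.** Put $\omega=\lambda z_0$ and $T=\omega^{-1/r}$, and expand $H(\omega(1-u)^{-r})=\sum_xe_xu^x$. The coefficient of $u^x$ in $H(\lambda f_m(u))$ is $(1-y_0)^xe_x$. By (4.2) and $q_{m,p}(0)\ge p_0$,

$$\chi_m\big(H(\lambda\,\cdot)\big)^2\le C|H(\omega)|^2+C\,\frac\lambda\omega\sum_{x\ge1}x^{1-r}e_x^2. \tag{4.5}$$

For $|u|<1$, the point $z=\omega(1-u)^{-r}$ lies in $\Sigma$, and $|z|=(T|1-u|)^{-r}$. The derivative of $H(\omega(1-u)^{-r})$ is $rzH'(z)/(1-u)$. Its modulus is therefore at most

$$C|1-u|^{-1}\min\{1,(T|1-u|)^{rK}\}. \tag{4.6}$$

If $\omega\ge1$, then (4.6) is at most $C\omega^{-K}$. Parseval's identity gives $\sum_xx^2e_x^2\le C\omega^{-2K}$, and the claim follows from (4.5).

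If $\omega<1$, then (4.6) is at most $C\min\{T,|1-u|^{-1}\}$. Parseval's identity gives $\sum_xx^2e_x^2\le CT$. Hence

$$\sum_{x>T}x^{1-r}e_x^2\le CT^{-r}=C\omega.$$

For $1\le x\le T$, write $H(z)=\sum_lH_lz^l$ and use

$$\binom{s+x-1}x=\frac sx\prod_{i=1}^{x-1}\Big(1+\frac si\Big)\le se^sx^{s-1}.$$

Since $\omega x^r\le1$ and $H$ is entire,

$$|e_x|\le x^{-1}\sum_{l\ge1}|H_l|\,rl\,(e^r\omega x^r)^l\le C\omega x^{r-1}.$$

So $\sum_{1\le x\le T}x^{1-r}e_x^2\le C\omega^2T^r=C\omega$. The right-hand side of (4.5) is thus at most $C\lambda$. ∎

**Proof of Theorem 4.2.** *Upper bounds.* By Lemmas 2.2 and 2.3(c), we may treat $\theta$ as known. Let $\mathcal E$ be the event in Lemma 2.3(b), with $K$ so large that $m_n\le(\log n)^K$. Apply (2.8) to the indicator of each $x\ge1$, and use (4.2). For $1\le m\le m_n$, this gives

$$E\big[\|\hat q_m-q_{m,p}\|_*1_{\mathcal E}\big]\le C\sqrt{\frac{m^\kappa}n}\sum_{x\ge1}x^{-3}\Big(\frac xm\Big)^{r/2}\le Cn^{-1/2}m^{(\kappa-r)/2}. \tag{4.7}$$

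At $m=m_n$, let $\tilde p$ minimize $\|\hat q_m-q_{m,\tilde p}\|_*$ over all distributions on $\mathbb N_0$, up to an error of $1/n$. By the triangle inequality and (4.7),

$$\|q_{m,\tilde p}-q_{m,p}\|_*=O_P\big(n^{-1/2}m_n^{(\kappa-r)/2}\big).$$

For $k\ge1$, Lemma 4.3 then shows

$$\tilde p_k-p_k=O_P\big(n^{-1/2}m_n^{rk+(\kappa-r)/2}\big).$$

This is the rate claimed in (a) and (c).

For $k=0$, we combine several levels. Let $\mu_j=2^{-j}m_n$ for $j=0,\ldots,I$, where $1\le\mu_I<2$. By (F1),

$$q_{m/2,p}(0)=q_{m,p}(0)+\sum_{x\ge1}2^{-x}q_{m,p}(x).$$

With $z_0$ taken at $m=m_n$, we have $q_{\mu_0,p}(0)=G(z_0)$. Therefore,

$$p_0=q_{\mu_I,p}(0)-\sum_{j<I}\sum_{x\ge1}2^{-x}q_{\mu_j,p}(x)-\{G(z_0)-G(0)\}.$$

To estimate $p_0$, replace each $q_{\mu_j,p}$ by $\hat q_{\mu_j}$, and $G$ by the pgf of $\tilde p$. By (2.8), (4.7) and Lemma 4.3, the error is

$$O_P\Big(n^{-1/2}\sum_{j\le I}\mu_j^{(\kappa-r)/2}\Big).$$

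If $|\kappa-r|$ is bounded away from zero, this geometric sum is of order $\max\{1,m_n^{(\kappa-r)/2}\}$. If $r=2$, it is at most a power of $\log\log n$. This completes (a) and (c).

*Lower bound.* In view of Section 2.3, we may assume $k+(\kappa-r)/(2r)>0$. We use the Mittag-Leffler functions

$$E_{\alpha,\beta'}(z)=\sum_{l\ge0}\frac{z^l}{\Gamma(\alpha l+\beta')},\qquad0<\alpha<2.$$

Fix $\mu$ with $\alpha\pi/2<\mu<\min(\pi,\alpha\pi)$. By Podlubny (1999, Theorems 1.5 and 1.6),

$$|E_{\alpha,\beta'}(z)|\le C(1+|z|)^{(1-\beta')/\alpha}\exp(\operatorname{Re}z^{1/\alpha})\,1\{|\arg z|\le\mu\}+\frac C{1+|z|}.$$

Put $\Phi(z)=\Gamma(1+\alpha)E_{\alpha,1+\alpha}(-z)$. Then $\Phi(0)=1$, and $|\Phi(z)|\le C\exp(|z|^{1/\alpha})$ on $\mathbb C$. For $z\in\Sigma$, we have $|\arg(-z)|\ge\alpha\pi/2$, so $|\Phi(z)|\le C/(1+|z|)$. Moreover, $\Phi'$ grows at most polynomially on $\Sigma$, because

$$\alpha zE_{\alpha,1+\alpha}'(z)=E_{\alpha,\alpha}(z)-\alpha E_{\alpha,1+\alpha}(z).$$

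Fix $K>\kappa/r$. For a sufficiently large integer $Q$, the functions $H_i(z)=z^{k+i}\Phi(z)^Q$, $i=0,1,2$, satisfy the hypothesis of Lemma 4.4. Set $\lambda=\frac12\{(\log n)/(8Q)\}^\alpha$ and

$$D(z)=(1-z)^2z^k\Phi(\lambda z)^Q=\lambda^{-k}\big\{H_0(\lambda z)-2\lambda^{-1}H_1(\lambda z)+\lambda^{-2}H_2(\lambda z)\big\}.$$

Then $\Delta_k=1$. On $|z|=2$, we have $|D|\le Cn^{1/8}$. So $|\Delta_l|\le Cn^{1/8}2^{-l}\le Cn^{1/8}p_l$.

At $m=M_t$, we have $1/z_0\le CM_t^r$. Lemmas 4.4 and 2.3(d) therefore give

$$E[\chi_{M_t}(D)^2]\le C\lambda^{1-2k}\,E\big[\min\{1,(M_t^r/\lambda)^{2K}\}\big]\le C\lambda^{1-2k-\kappa/r}.$$

Choose $\delta=cn^{-1/2}\lambda^{k+(\kappa-r)/(2r)}$, which is of exact order $\rho_{n,k}$. For small $c$, the bound in (2.9) is at most $1/8$. For large $n$, $\delta|\Delta_l|\le n^{-1/4}p_l$. This proves (b). By Lemma 2.3(c), the rates $\rho_{n,k}$ at $p$ and at $p+\delta\Delta$ are asymptotically equal. ∎

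**4.5 Example.** For the geometric counting series, the optimal rate is

$$n^{-1/2}(\log n)^{k+(\kappa-1)/2}\qquad\text{for all }k\ge0.$$

The restriction at $k=0$ is void here, because $\kappa-1$ is bounded away from zero on $\Theta\times\mathcal P$. If $\sigma^2$ denotes the innovation variance, then $E[A_t^2]=(a+b)^2+(1+\sigma^2)a^2$. So the second-order stationarity condition in Weiß and Zhu (2024, Section 3.1) is equivalent to $\kappa>2$. Under this condition, even $p_0$ loses more than a factor $\sqrt{\log n}$.

Heavier tails make estimation easier. For $1<r<2$, they restore the root-$n$ rate for $p_0$ when $\kappa<r$, but never for $p_1$.

## 5 Semi-parametric Maximum Likelihood Estimation

Let $(\hat\theta,\hat p)$ maximize the likelihood

$$\prod_{t\le n}q_{M_t(\theta'),p'}(X_t)$$

over $\theta'\in\Theta$ and all distributions $p'$ on $\{0,\ldots,L\}$ with mean one. Every factor is a finite mixture. Put $\varepsilon_n=n^{-1/2}(\log n)^{5/2}$.

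**5.1 Theorem.** *(a) For every $\Lambda$ as in Section 2, $\hat\theta-\theta=O_P(\varepsilon_n)$. The forecast distribution satisfies*

$$\|q_{M_{n+1}(\hat\theta),\hat p}-q_{M_{n+1},p}\|_1=O_P(\varepsilon_n).$$

*(b) Under (W), $\hat p_k-p_k=O_P(\varepsilon_n)$ for every $k$.*

*(c) For NB counting series with $r\le2$, $\hat p_k-p_k=O_P(n^{-1/2}(\log n)^{C_k})$ for every $k$.*

*(d) For the Poisson counting series, $\|\hat p-p\|_1=O_P(n^{-1/2}(\log n)^C)$ on $\{\kappa\le\bar\kappa\}$, where $C$ depends on $\bar\kappa$.*

**Proof.** *Step 1: Hellinger distances.* Let $h_t=h(q_{M_t(\hat\theta),\hat p},q_{M_t,p})$. We show that, with probability tending to one,

$$\sum_{t\le n}h_t^2\le C(\log n)^3. \tag{5.1}$$

The argument is a martingale version of the bracketing method of Wong and Shen (1995).

Move the mass of $p$ above $L$ to zero, and restore the mean by mixing with the point mass at two. This changes $p$ by $O(Ln^{-3})$ in $\ell^1$, and it changes $P_{\theta,p}$ by $o(1)$ in total variation. So, for proving (5.1), we may assume that $p$ is among the candidates. We may also assume $\sum_tX_t\le n^2$.

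Associate with each candidate $(\theta',p')$ a grid point $(\theta'',p'')$. The coordinates of $\theta''$ are those of $\theta'$, rounded down to multiples of $n^{-4}$. The weights $p_l''$ are proportional to $\lceil n(L+1)p_l'\rceil$. The number $\mathcal N$ of grid points satisfies $\log\mathcal N\le CL\log n$.

We have $p_l'\le(1+1/n)p_l''$ and $M_t(\theta'')\le M_t(\theta')$. For $m''\le m'$, the Poisson mixture representation gives

$$q_{m',p'}(x)\le(m'/m'')^x\,q_{m'',p'}(x).$$

Since $\log\{M_t(\theta')/M_t(\theta'')\}\le Cn^{-4}W_t\le Cn^{-2}$, the likelihood at the candidate is at most $C$ times that at its grid point. By (F2), the squared Hellinger distances between their conditional laws sum to at most $C$.

For a fixed grid point, let $q_t''$ be its conditional law at time $t$, and let $q_t$ be the true one. The conditional mean of $\sqrt{q_t''(X_t)/q_t(X_t)}$ is $1-h^2(q_t'',q_t)$. Hence

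$$\prod_{t\le n}\sqrt{\frac{q_t''(X_t)}{q_t(X_t)}}\ \exp\{h^2(q_t'',q_t)\}$$

has expectation at most one. With probability at least $1-1/n$, it is at most $n\mathcal N$ for all grid points. At the grid point of $(\hat\theta,\hat p)$, the likelihood ratio is at least $1/C$. This proves (5.1).

*Step 2: regression parameters.* The fitted and the true conditional law have means $M_t(\hat\theta)$ and $M_t$. Their second moments are at most $CLW_t^2$. The Cauchy–Schwarz inequality gives $|d_t(\hat\theta)|\le C\sqrt L\,W_th_t$. By (2.5) and (5.1), $\hat\theta-\theta=O_P(\varepsilon_n)$.

*Step 3: innovation distribution.* By (F2), (2.4) and (5.1),

$$\sum_{t\le n}h^2(q_{M_t,\hat p},q_{M_t,p})\le2\sum_th_t^2+C|\hat\theta-\theta|^2\sum_tW_t=O_P(n\varepsilon_n^2).$$

By (F1), $h(q_{m,\hat p},q_{m,p})$ is non-decreasing in $m$. Therefore,

$$\sup_{m>0}\ N(m)\,\|q_{m,\hat p}-q_{m,p}\|_1^2=O_P(n\varepsilon_n^2). \tag{5.2}$$

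For fixed $m$, Lemma 2.3(a) shows that the distance in (5.2) is $O_P(\varepsilon_n)$. Together with (3.1), this gives (b). It also gives the forecast bound in (a): the variables $M_{n+1}$ and $W_{n+1}$ are $O_P(1)$, and the effect of $\hat\theta$ is controlled by (F2) and (2.4).

For (c), apply (5.2) and Lemma 2.3(b) at $m=m_n$, and then Lemma 4.3. For $k=0$, use in addition that $D(z_0)=q_{m,\hat p}(0)-q_{m,p}(0)$.

For (d), apply (5.2) and Lemma 2.3(b) at the levels $m_k$, $k\le L$. Then use (4.1) with $|\psi_k|\le C$, and sum over $k$. ∎

**5.2 Remark.** Theorems 3.3(b) and 5.1(a) hold together for every NB counting series. So the ML fit delivers the forecast distribution at a nearly parametric rate, although no method recovers the innovation distribution at a polynomial rate in $\ell^1$.

## 6 Conclusions and Future Research

We studied semi-parametric estimation in compounding INGARCH$(1,1)$-CMEMs with a known mixed-Poisson counting series, under the conditions of Section 2. Whether the root-$n$ rates of the INAR theory carry over depends on the operator. They do for the Poisson operator, even in $\ell^1$ when the tail index is bounded. For NB operators, they hold for all single probabilities exactly if $r>2$. For $r<2$, we determined the logarithmic loss, which includes the geometric operator of Weiß and Zhu (2024). For single probabilities, sieve ML estimation is optimal up to logarithmic factors throughout both families.

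Several questions remain. First, our results concern rates. We have not shown that the ML estimator attains the exact rates, nor derived its limit distribution or efficiency. Second, the exact rate is open for $r=2$, and for $p_0$ when $\kappa=r$. Third, Theorems 3.1 and 3.3(a) leave out the borderline case where $\varphi$ omits $(-\infty,0]$ on the open right half-plane but on no larger half-plane. Finally, higher model orders and operators containing unknown parameters, such as $r$, deserve investigation.
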